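# Tight Nondeterministic Space Bounds for Verifying Data-Aware Processes under RDFS₊ and Related Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of simple artifact systems over a fixed RDFS₊ ontology is known to be in PSpace, by an argument that applies to every finite universal theory without function symbols that has a model completion. We determine the exact cost of verification for each such theory having a model with at least two elements. Let $h(n)$ be the logarithm of the largest number of atomic types of $n$-tuples in one model. On inputs of $N$ bits, safety is decidable in nondeterministic space $O(h(N/\log N))$ and, unconditionally, in no asymptotically smaller space. With $n$ artifact variables, backward reachability takes $2^{\Theta(h(n))}$ iterations in the worst case. For RDFS₊ ontologies with a satisfiable role, the optimal space is $\Theta((N/\log N)^2)$. When connected, equality-free and constant-free rules with unary or empty heads are added, the exponent is determined by the minimal separators of the forbidden patterns, and every integer from 2 upwards occurs.

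## 1 Introduction

A process that consults data has to be verified against all the data it may meet. Calvanese, Gianola, Mazzullo and Montali [5,6] take these data to be an arbitrary model of a description logic (DL) ontology. Their *simple artifact systems* (SASs) hold finitely many elements of the model in variables and update them by guarded transitions. For a fixed ontology in RDFS₊, an extension of RDFS, they decide safety by backward reachability and prove a PSpace upper bound. They also observe that the method carries over to other DLs with the same model-theoretic properties. Termination rests on a count: the variables can have only finitely many types.

In this paper, we show that this count is optimal, up to a constant factor in the exponent, for *every* finite universal function-free theory with a model completion and a model of size at least two. The logarithm of the count is also the exact nondeterministic space complexity of safety. The lower bounds need no complexity-theoretic assumption, and they hold for systems with a constant number of transitions and guards of constant size.

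Neither direction follows from counting alone. A type written as a list of atoms can be much longer than the logarithm of the number of types, so the upper bound needs short names that can be decoded in little space. Conversely, a large family of types need not contain any evident array of independent bits. For the lower bound, we let the system evaluate a randomness extractor on the type of its own variables. This turns any large family of types into a writable memory.

The result extends to $\mathcal{ALCHOI}$ ontologies with a model of size at least two, for which exactly three complexities occur. We also find the exact exponent for RDFS₊ ontologies with a satisfiable role and connected rules, as defined in Section 2. A single rule over binary predicates can make the exponent arbitrarily large.

The closest earlier results are the PSpace bounds of [4,5,6] and of Bojańczyk, Segoufin and Toruńczyk [2]. The latter introduced the amalgamation argument that we use, and noted PSpace-hardness. These results do not determine the space needed for a given theory. We also rely on the following ideas.

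- Deriving space lower bounds from economical reductions is classical [10].
- The extractor is Trevisan's [15], built from the designs of [12] and a code from [1].
- The growth gap in Proposition 2 is a binary version of Macpherson's gap for homogeneous structures [11].
- Proposition 3 adapts a construction of Hubička and Nešetřil [8], who tied minimal separators to the arities needed for amalgamation. Cygan et al. [7] found the same parameter in time bounds for hitting subgraphs, assuming the Exponential Time Hypothesis.

Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 First-Order Logic and Complexity Preliminaries

Signatures are finite, contain at least one individual name, and have no function symbols. Equalities count as atoms, and a *constraint* is a conjunction of literals. Substructures contain all named elements. The *type* of an $n$-tuple is the set of atoms over $x_1,\dots,x_n$ and the individual names that it satisfies. Logarithms are binary.

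A theory has *amalgamation* if any two models with a common submodel embed into a third model, by embeddings that agree on the submodel. Over our signatures, a universal theory has a model completion iff it has amalgamation ([16]; see [3, Section 4]).

Let $g\ge\log n$ be space-constructible. Then $\mathrm{NSpace}(g)$ is closed under complement [9,14]. By the *hierarchy theorem*, it is not contained in $\mathrm{NSpace}(s)$ if $s=o(g)$ [9].

### 2.2 Ontology and Artifact System Preliminaries

An *ontology* $\mathcal O$ is a first-order theory over a signature $\Sigma$. It is *non-trivial* if it has a model with at least two elements. DL ontologies are identified with their standard translations.

An RDFS₊ ontology consists of a finite ABox of ground literals and a finite TBox of inclusions $C\sqsubseteq A$, $C\sqsubseteq\neg A$, $R\sqsubseteq R'$ and $R\sqsubseteq\neg R'$. Here $R,R'$ are role names or their inverses, and $C$ is $A_1\sqcap\dots\sqcap A_j$, $\exists R.\top$ or $\exists R.A_1$, for concept names $A,A_i$. A role is *satisfiable* if it is non-empty in some model.

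A *connected rule* has the form $\beta\to A(x)$ or $\beta\to\bot$. Its body $\beta$ is a connected conjunction of concept and role atoms over variables, and $x$ occurs in $\beta$. A *rule ontology* is an RDFS₊ ontology together with finitely many connected rules, possibly none.

Following [5], a SAS over $\mathcal O$ has *artifact variables* $\underline x=(x_1,\dots,x_n)$, an initial formula $\iota=\bigwedge_i x_i=a_i$ with $a_i\in\Sigma$, and finitely many transitions
$$\tau_j(\underline x,\underline x')=\exists\underline y\,\Big(\gamma^j(\underline x,\underline y)\wedge\bigwedge_i x_i'=F_i^j(\underline x,\underline y)\Big).$$
The *guard* $\gamma^j$ is a $\Sigma$-constraint. Each $F^j_i$ is a term or a *case-defined function*. The latter selects a term according to a list of literals, exactly one of which holds under each assignment in a model of $\mathcal O$.

An *instance* is a SAS with a quantifier-free $\Sigma$-formula $\nu(\underline x)$. An *unsafe trace* of length $\ell$ is an $\mathcal O$-satisfiable formula
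$$\iota(\underline x^0)\wedge\tau_{j_0}(\underline x^0,\underline x^1)\wedge\dots\wedge\tau_{j_{\ell-1}}(\underline x^{\ell-1},\underline x^\ell)\wedge\nu(\underline x^\ell).$$
The *safety problem* asks whether an instance has no unsafe trace. The ontology is always fixed, and hidden constants depend on it. Instances are written out as formulas with binary variable names. Thus an instance of $N$ bits has $O(N/\log N)$ distinct variables.

*Backward search* computes the iterated preimages of $\nu$, one per iteration, eliminating quantifiers in a model completion. It answers "unsafe" when a preimage meets $\iota$, and "safe" when a preimage is contained in the union of the earlier ones. These answers are correct [3,5]. On an unsafe instance, the number of iterations is therefore at least the length of a shortest unsafe trace.

## 3 Basic Model-Theoretic Properties

The *capacity* of $\mathcal O$ is
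$$h_{\mathcal O}(n)=\max_{\mathcal I\models\mathcal O}\ \log\big(\text{number of types of }n\text{-tuples in }\mathcal I\big).$$
A function $g$ is *regular* if it is non-decreasing, $\Omega(n)$ and polynomially bounded, $g(2n)=O(g(n))$, and $g(a)/a\le 2g(n)/n$ whenever $a\le n$.

A *presentation* of $\mathcal O$ is a finite universal theory $T$, over $\Sigma$ and possibly further predicates, such that

- $T$ has a model completion, and
- $T$ and $\mathcal O$ have the same satisfiable $\Sigma$-constraints.

It is *monadic* if all further predicates are unary. In particular, a finite universal theory with a model completion is a monadic presentation of itself, which is the situation of [5]. We write $t_T(n)$ for the number of types of $n$-tuples in models of $T$, in the signature of $T$.

**Proposition 1.** *If $\mathcal O$ is non-trivial, then $h_{\mathcal O}$ is regular, and $\log t_T(n)=\Theta(h_{\mathcal O}(n))$ for every monadic presentation $T$ of $\mathcal O$.*

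A role $R$, possibly inverse, *shatters* a set $S$ in a model if every subset of $S$ has the form $\{e\in S\mid R(d,e)\}$ for some element $d$.

**Proposition 2.** *(i) Every $\mathcal{ALCHOI}$ ontology, with role disjointness and negated assertions allowed, has a monadic presentation.*

*(ii) Let $\mathcal O$ be non-trivial, with arities at most two and a monadic presentation. Then $h_{\mathcal O}(n)$ is $\Theta(n)$ if the models of $\mathcal O$ have bounded size, $\Theta(n^2)$ if some role shatters arbitrarily large finite sets in models of $\mathcal O$, and $\Theta(n\log n)$ otherwise.*

Now let $\mathcal O$ be a rule ontology. Let $\mathcal T$ consist of its inclusions and rules, each having at most $v\ge2$ variables. Two distinct elements of a structure are *adjacent* if a role links them. A map $f$ between structures, ignoring individual names, is *local* if $(a,b)$ and $(f(a),f(b))$ satisfy the same concept and role atoms whenever $a,b$ are equal or adjacent. Local maps compose, and they send violations of $\mathcal T$ to violations of $\mathcal T$.

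Take, up to isomorphism, all connected structures with at most $v$ elements that violate $\mathcal T$. As long as possible, delete a member into which another member maps locally, or replace a member by the substructure induced on the image of a non-bijective local self-map. We call the remaining structures *obstructions*. By construction:

- a structure satisfies $\mathcal T$ iff no obstruction maps locally into it;
- no obstruction maps locally into another;
- every local self-map of an obstruction is bijective.

For a set $C$ of elements of an obstruction $F$, let $\partial C$ be the set of its neighbours outside $C$. A non-empty connected set $C$ is a *piece* if $F-\partial C$ has a component $C'\ne C$ with $\partial C'=\partial C$. The sets $\partial C$, for pieces $C$, are the *minimal separators* of $F$. Let $\sigma(\mathcal O)$ be their largest size over all obstructions, or $0$ if there are none.

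**Proposition 3.** *Every rule ontology $\mathcal O$ has a presentation with arities at most $\max(2,\sigma(\mathcal O))$.*

**Example 4.** Without rules, obstructions have at most two elements, so $\sigma=0$. For $k\ge2$, let $\mathcal O_k$ consist of the single rule
$$\textstyle\bigwedge_{i=1}^k\big(P_i(x,z_i)\wedge Q_i(y,z_i)\big)\to\bot .$$
Its obstructions have at most $k+2$ elements, so $\sigma(\mathcal O_k)\le k$. View the body as a structure $B$. Some obstruction $F$ maps locally to $B$, and $B$ maps homomorphically to $F$. The composite $B\to F\to B$ is the identity, since each role has one edge in $B$. As $|F|\le|B|$, we get $F\cong B$. The piece $\{x\}$ shows that $\sigma(\mathcal O_k)=k$. ◁

## 4 Tight Bounds for Ontology-Based Processes

A family of instances is *plain* if it uses no case-defined functions, and a constant bounds the number of transitions and the sizes of the guards and of $\nu$. For regular $g$, put $G(N)=g(\lceil N/\log N\rceil)$. We say that $\mathcal O$, with presentation $T$, *has rate $g$* if:

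1. the safety problem and its complement are in $\mathrm{NSpace}(G)$;
2. neither is in $\mathrm{NSpace}(s)$ for any $s=o(G)$;
3. with $n$ artifact variables, backward search over $T$ stops within $2^{O(g(n))}$ iterations;
4. there is a plain family of unsafe instances, with $n$ artifact variables for each large $n$, whose shortest unsafe traces have length $2^{\Omega(g(n))}$.

Condition 4 limits backward search, and also every other algorithm that outputs an explicit unsafe trace.

### 4.1 Ontologies with a Monadic Presentation

**Theorem 5.** *Every non-trivial ontology $\mathcal O$ with a monadic presentation has rate $h_{\mathcal O}$.*

*Proof (Sketch).* By amalgamation, unsafety is reachability in a graph of types. We name a type by its rank among the compatible combinations of names of boundedly many overlapping subtypes. Decoding is recursive, and the space used at successive levels decreases geometrically.

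For the lower bounds, a system with $O(n)$ variables stores $n$-tuples together with $n$-bit seeds. An extractor maps a type and a seed to a string of $\Omega(h_{\mathcal O}(n))$ bits, and more than half of all such strings arise. Every string is then the exclusive or of two outputs. The system can read these strings bit by bit, and it writes by guessing new tuples and checking the result. In this way it simulates a Turing machine using space $O(h_{\mathcal O}(n))$. ∎

Together with Proposition 2, this gives a trichotomy.

**Corollary 6.** *Every non-trivial $\mathcal{ALCHOI}$ ontology falls under exactly one of the following cases.*

| Models | Optimal nondeterministic space | Worst-case iterations |
|---|---|---|
| bounded size | $\Theta(N/\log N)$ | $2^{\Theta(n)}$ |
| unbounded size, bounded shattered sets | $\Theta(N)$ | $2^{\Theta(n\log n)}$ |
| unbounded shattered sets | $\Theta(N^2/\log^2N)$ | $2^{\Theta(n^2)}$ |

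**Example 7.** Higher arities give further rates. Let $\mathcal O$ say that, for every $x$, the relation $B(x,\cdot,\cdot)$ is a strict linear order of the domain. The orders can be amalgamated separately, and $n$ elements carry $(n!)^n$ such relations. The rate is thus $n^2\log n$, and the optimal space is $\Theta(N^2/\log N)$. ◁

### 4.2 RDFS₊ with Connected Rules

Capacity is $O(n^2)$ over a binary signature. Rules nevertheless let a system store more, because it can read information from elements that it no longer holds in any variable.

**Theorem 8.** *Let $\mathcal O$ be a rule ontology with a satisfiable role, and let $k=\max(2,\sigma(\mathcal O))$. With the presentation of Proposition 3, $\mathcal O$ has rate $n^k$. In particular, its optimal nondeterministic space is $\Theta((N/\log N)^k)$.*

*Proof (Sketch).* Proposition 3 gives the upper bounds. A satisfiable role stores $n^2$ bits. To store $n^{\sigma(\mathcal O)}$ bits, make $n$ copies of each element of a largest minimal separator. To each choice of one copy per element, attach one side of the obstruction or the other. Minimality of the obstruction ensures that the result satisfies $\mathcal T$. A guard can recognise which side is present, and no model contains both. ∎

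Thus every RDFS₊ ontology with a satisfiable role has rate $n^2$, including the job hiring ontology of [5]. The one-rule ontology $\mathcal O_k$ has rate $n^k$.

## 5 Conclusions

For each non-trivial, finite, universal and function-free theory with a model completion, the number of types determines both the worst case of backward search and the nondeterministic space complexity of safety. For RDFS₊ with connected rules and a satisfiable role, minimal separators determine them.

Our results concern fixed ontologies and nondeterministic space. For deterministic space, they give the lower bound $G$ and, by Savitch's theorem, the upper bound $G^2$. We leave open which capacities occur in higher arities, and whether a similar characterisation holds for locally finite theories with function symbols.

## A Appendix

### Proofs for Section 3

**Proof of Proposition 1.** Write $h=h_{\mathcal O}$, and let $r\ge2$ bound the arities. Clearly $h$ is non-decreasing and $O(n^r)$. Equality patterns over two elements give $h(n)\ge n-1$.

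Concatenating tuples of one model gives $h(ja)\ge jh(a)$. Taking $j=\lfloor n/a\rfloor$, we obtain $h(a)/a\le2h(n)/n$.

Split $2n$ variables into $O(1)$ blocks of size at most $n/r$. A type is determined by its restrictions to the unions of $r$ blocks, so $h(2n)=O(h(n))$.

Let $T$ be a monadic presentation. Clearly $h(n)\le\log t_T(n)$. Models of $T$ that satisfy the same ground atoms can be amalgamated over their named elements. There are $O(1)$ sets of ground atoms, so one model of $T$ realises $\Omega(t_T(n))$ types. Forgetting the additional unary predicates leaves at least $t_T(n)2^{-O(n)}$ types. A single $\Sigma$-constraint says that all of these are realised, so they are realised in one model of $\mathcal O$. Hence $\log t_T(n)\le h(n)+O(n)=O(h(n))$. ∎

**Proof of Proposition 2.** (i) Naming subconcepts by fresh concept names gives an ontology $\mathcal O'$ whose models have as reducts exactly the models of $\mathcal O$. Its axioms are assertions, Boolean inclusions between concept names and nominals, and inclusions $A\sqsubseteq\forall R.B$, $A\sqsubseteq\exists R.B$, $R\sqsubseteq R'$ and $R\sqsubseteq\neg R'$.

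Consider a family of models of $\mathcal O'$, any two of which intersect in a common substructure. Their union has each of them as a substructure, and it is a model of $\mathcal O'$. Indeed, existential witnesses are retained, and every element and every role edge lies within one member.

Let $T$ be the set of universal consequences of $\mathcal O'$ with at most two variables, which is finite up to equivalence. Let $X\models T$. For all $a,b\in X$, the substructure generated by $a,b$ extends to a model of $\mathcal O'$, whose additional elements we take to be fresh. The union of these models extends $X$. So the models of $T$ are exactly the substructures of models of $\mathcal O'$. To amalgamate $X_1,X_2$ over $X_0$, extend them to models of $\mathcal O'$ that intersect in $X_0$, and take the union.

(ii) Models of size at most $b$ realise at most $b^n$ types. If sizes are unbounded, equality patterns give $h(n)=\Omega(n\log n)$. Always $h(n)=O(n^2)$. A shattered set of size $m=\lfloor n/2\rfloor$, followed by $m$ freely chosen elements, gives $2^{m^2}$ types.

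Suppose finally that shattered sets have bounded size. The bound also holds in the models of a monadic presentation $T$, since shattering a set of a given size is expressed by a constraint. Fix an $n$-tuple $\underline d$ in such a model, and let $S$ consist of its entries and the named elements. The type of $(\underline d,e)$ is determined by:

- the unary atoms and loops of $e$;
- the member of $S$ equal to $e$, if any;
- for each role and inverse role, the successors of $e$ in $S$.

By the Sauer–Shelah lemma [13], a family of subsets of $S$ that shatters no set of size $c$ has $O(|S|^{c-1})$ members. So there are $n^{O(1)}$ possibilities. By amalgamation, all one-variable extensions of a type are realised over one tuple in one model. Hence $t_T(n+1)\le n^{O(1)}t_T(n)$, and $h(n)=O(n\log n)$. ∎

**Proof of Proposition 3.** The argument follows the piece construction of [8], with local maps in place of homomorphisms.

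For each piece $C$, add a predicate $P_C$ with arguments indexed by $\partial C$. Expand a structure $\mathcal I$ to $\mathcal I^+$ by letting $P_C$ hold of the assignments $\partial C\to\mathcal I$ that extend to local maps on $C\cup\partial C$. Let $\mathcal K$ be the class of substructures of the structures $\mathcal I^+$ with $\mathcal I\models\mathcal O$. It suffices to show that $\mathcal K$ has amalgamation and a finite universal axiomatisation.

We use the following observation.

(∗) *Let $D$ be a non-empty connected subset of an obstruction $F$, let $E$ be a component of $F-(D\cup\partial D)$, and let $D^+$ be the component of $F-\partial E$ containing $D$. Then $E$ and $D^+$ are distinct pieces, and $\partial D^+=\partial E\subseteq\partial D$.*

Indeed, $E$ has no neighbour in $D$, so $\partial E\subseteq\partial D$. Hence every element of $\partial E$ has a neighbour in $D\subseteq D^+$.

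*Amalgamation.* After renaming elements, it is enough to consider models $\mathcal I_1,\mathcal I_2$ of $\mathcal O$ such that $\mathcal I_1^+$ and $\mathcal I_2^+$ intersect in a common substructure $X$. Put $\mathcal I=\mathcal I_1\cup\mathcal I_2$.

*Claim. If $C$ is a piece, $f\colon C\cup\partial C\to\mathcal I$ is local, and $f(\partial C)\subseteq\mathcal I_i$, then $f|_{\partial C}$ extends to a local map $C\cup\partial C\to\mathcal I_i$.*

We use induction on $|C|$, and then on the number of elements mapped outside $\mathcal I_i$. Assume that $i=1$ and that this number is positive. Let $D\subseteq C$ be a component of $f^{-1}(\mathcal I_2\setminus X)$. Then $f(\partial D)\subseteq X$.

Let $C'$ be as in the definition of a piece. It avoids $D\cup\partial D\subseteq C\cup\partial C$, so it lies in a component $E$ as in (∗). Every element of $\partial C$ has a neighbour in $C'$, and hence lies in $E\cup\partial E$. Thus $D^+$ avoids $\partial C$, which gives $D^+\subseteq C$.

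If $D^+\ne C$, the outer induction lets us redefine $f$ on $D^+$ with values in $\mathcal I_1$. The map remains local, since each edge meeting $D^+$ lies in $D^+\cup\partial D^+$. Fewer elements are now mapped outside $\mathcal I_1$, and the inner induction applies.

If $D^+=C$, then $\partial C\subseteq\partial D$. Each component of $F-(D\cup\partial D)$ that meets $C$ is therefore contained in $C\setminus D$. By (∗), it is a smaller piece whose boundary is mapped into $X$. Use the outer induction to redirect all these components into $\mathcal I_2$. Now all of $C\cup\partial C$ is mapped into $\mathcal I_2$, so $P_C$ holds of $f|_{\partial C}$ in $\mathcal I_2^+$. This tuple lies in $X$, so $P_C$ holds of it in $\mathcal I_1^+$ too. The claim follows.

By the claim, each $\mathcal I_i^+$ is a substructure of $\mathcal I^+$. Suppose that $f\colon F\to\mathcal I$ is local for an obstruction $F$. Its image is not contained in $\mathcal I_1$, so $f^{-1}(\mathcal I_2\setminus X)$ has a component $D$. By (∗) and the claim, all components of $F-(D\cup\partial D)$ can be redirected into $\mathcal I_2$. Then $F$ maps locally to $\mathcal I_2$, a contradiction. Hence $\mathcal I\models\mathcal O$, and $\mathcal I^+$ is an amalgam.

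*Axiomatisation.* Let $T$ say that every substructure generated by at most $v^2$ elements is in $\mathcal K$. This is a finite universal theory, and it holds in $\mathcal K$.

Given $X\models T$, form $W(X)$ from the $\Sigma$-reduct of $X$ as follows. For each fact $P_C(\underline a)$ of $X$, add a fresh copy of $C$, linked to $\underline a$ as $C$ is linked to $\partial C$. The fact has a witness in some model. So the links are consistent even when $\underline a$ has repeated entries, and the copy witnesses the fact in $W(X)$.

Suppose that $X'$ is a substructure both of $X$ and of $\mathcal I^+$, where $\mathcal I\models\mathcal O$. Sending each copy to a witness in $\mathcal I$ gives a local map $W(X')\to\mathcal I$ that fixes $X'$. Hence $W(X')\models\mathcal O$, and $W(X')^+$ has no new facts on $X'$.

Any $v$ elements of $W(X)$ lie in a substructure $W(X')$, with $X'$ generated by at most $v^2$ elements and therefore in $\mathcal K$. It follows that no obstruction maps locally to $W(X)$, and that $W(X)^+$ has no new facts on $X$. The ABox holds in $X$. Thus $W(X)\models\mathcal O$ and $X\in\mathcal K$. ∎

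### Proofs for Section 4

We begin with the upper bounds. In Lemmas 9 and 10, $T$ is a presentation of $\mathcal O$, $t=t_T$, and $g$ is a regular function with $\log t(n)=O(g(n))$. Types are those realised in models of $T$.

**Lemma 9.** *The types of $n$-tuples can be numbered $0,\dots,t(n)-1$ so that the following are computable in deterministic space $O(g(n))$: the number $t(n)$, and whether a given atom belongs to the type with a given number.*

*Proof.* Choose $d\ge3$ larger than all arities and than the number of variables of any axiom. A set of atoms is a type iff its restriction to each set of at most $d$ variables is one. Indeed, that condition ensures all instances of the equality axioms and of the axioms of $T$, so the terms modulo equality form a model.

For $n\le d$, use a fixed table. For $n>d$, split the variables into $d+1$ consecutive blocks whose sizes differ by at most one. Let $V_j$ be the complement of block $j$. Then $|V_j|\le\lambda n$ for $\lambda=1-1/(2d+2)$, and any $d$ variables lie in some $V_j$.

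Consider tuples $(e_0,\dots,e_d)$ with $e_j<t(|V_j|)$, and read $e_j$ as the number of a type on $V_j$. Call the tuple *coherent* if these types agree on all common atoms. By the first paragraph, coherent tuples correspond bijectively to types of $n$-tuples. Number them lexicographically.

For either task, enumerate the tuples, test coherence atom by atom through recursive calls, and count the coherent ones. To decode an atom, stop at the required tuple and make one more call, on a set $V_j$ that contains its variables.

A call on $a$ variables stores $O(1)$ atoms and $O(1)$ numbers bounded by $t(a)$, which takes $O(g(a)+1)$ bits. At depth $i$ we have $a\le\lambda^in$, so $g(a)\le2\lambda^ig(n)$. The depth is $O(\log n)$, and the total space is $O(g(n))$. ∎

**Lemma 10.** *Unsafety is in $\mathrm{NSpace}(G)$. With $n$ artifact variables, backward search stops within $t(n)+1$ iterations.*

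*Proof.* Once case-defined functions are unfolded, traces are existential $\Sigma$-formulas. Their satisfiability is thus the same under $\mathcal O$ and under $T$.

For types $p,p'$ of $\underline x$, write $p\to p'$ if some model of $T$ has a transition from a tuple of type $p$ to one of type $p'$. An unsafe trace yields a path from a type satisfying $\iota$ to a type satisfying $\nu$. Conversely, as in [2], such a path yields an unsafe trace. At each step, amalgamate the model built so far with a model witnessing the next edge, over the substructure generated by the current tuple.

The algorithm guesses the path, keeping only the number of the current type $p$. For one step, it guesses a transition, the number of a type $q$ of $(\underline x,\underline y)$, and the number of $p'$. It checks that:

- $q$ extends $p$ and satisfies the guard;
- an atom is in $p'$ iff substituting into it the update terms selected by $q$ gives an atom in $q$.

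These checks, and the evaluation of $\iota$ and $\nu$, need $O(\log N)$ space besides calls to Lemma 9 on $O(N/\log N)$ variables. By regularity, the space is $O(G(N))$.

Finally, each completed iteration of backward search adds at least one type to the union of the preimages. ∎

We turn to the lower bounds. The next lemma is Trevisan's construction [15], with a proof for the parameters that we need.

**Lemma 11.** *Fix an integer $r\ge1$. For all large $n$ and all $1\le L,m\le n^r$, there is a map $E\colon\{0,1\}^L\times\{0,1\}^n\to\{0,1\}^m$ with the following properties. Each output bit is computable, uniformly in $n,L,m$, with workspace $O(\log n)$. Moreover, if $U\subseteq\{0,1\}^L$ and $\log|U|>4^rm$, then every string in $\{0,1\}^m$ equals $E(u,s)\oplus E(u',s')$ for some $u,u'\in U$ and $s,s'\in\{0,1\}^n$.*

*Proof.* Let $\ell=\lceil\log(2n^{3r})\rceil$, and identify the field $\mathbb F_{2^\ell}$ linearly with $\{0,1\}^\ell$. For $u\in\{0,1\}^L$, put $p_u(X)=\sum_{j<L}u_jX^j$. Define $c_u\colon\{0,1\}^{2\ell}\to\{0,1\}$ by
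$$c_u(\alpha,\beta)=\langle p_u(\alpha),\beta\rangle\bmod2 .$$
For $u\ne u'$, the mean of $(-1)^{c_u+c_{u'}}$ is
$$\Pr_\alpha[p_u(\alpha)=p_{u'}(\alpha)]\le L/2^\ell\le1/(2m^2).$$
Say that a function $f$ is *close to $u$* if it agrees with $c_u$ on a fraction at least $\frac12+\frac1{2m}$ of the arguments. Suppose that $f$ is close to $a$ strings. The Cauchy–Schwarz inequality, applied to $(-1)^f$ and the sum of the $a$ functions $(-1)^{c_u}$, gives $(a/m)^2\le a+a^2/(2m^2)$. Hence $a\le2m^2$.

Let $q$ be the least prime with $q\ge\sqrt n$. For large $n$, we have $2\ell\le q$ and $2\ell q\le n$. View the first $2\ell q$ bits of $s$ as a table with $2\ell$ rows and $q$ columns. For $i<m\le q^{2r}$, let $f_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the $2r$ base-$q$ digits of $i$. *Window $i$* consists of the cells $(j,f_i(j))$ with $j<2\ell$. Distinct windows share at most $2r-1$ cells.

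Define the output bit $E_i(u,s)$ as the value of $c_u$ on the contents of window $i$. All field elements and indices have $O(\log n)$ bits, and both fields can be constructed by exhaustive search in that space. This gives the space bound.

Let $W=E(U\times\{0,1\}^n)$. It suffices to prove $|W|>2^{m-1}$, since $W$ then meets $w\oplus W$ for every $w$. Suppose that $|W|\le2^{m-1}$, and fix $u\in U$. For uniformly random $s$ and $b\in\{0,1\}^m$, let
$$H_i=(E_0(u,s),\dots,E_{i-1}(u,s),b_i,\dots,b_{m-1}),\qquad\pi_i=\Pr[H_i\in W].$$
We have $\pi_0\le\frac12$ and $\pi_m=1$, so $\pi_{i+1}-\pi_i\ge\frac1{2m}$ for some $i$. Predict $E_i(u,s)$ to be $b_i$ if $H_i\in W$, and $1-b_i$ otherwise. Conditioning on whether $b_i=E_i(u,s)$ shows that the prediction is right with probability $\frac12+\pi_{i+1}-\pi_i$.

By averaging, we can fix $b$ and the bits of $s$ outside window $i$ so that the prediction, as a function of that window, is close to $u$. Given $W$, this function is determined by $i$, by $b_i,\dots,b_{m-1}$, and by one truth table of at most $2^{2r-1}$ bits for each $j<i$. So at most $m2^{m2^{2r-1}}$ functions arise as $u$ ranges over $U$. Since $2m^3\le2^{2m}$, we obtain
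$$|U|\le2m^3\,2^{m2^{2r-1}}\le2^{4^rm},$$
a contradiction. ∎

A *test* of arity $k$ is a pair $(\theta_0,\theta_1)$ of existentially quantified $\Sigma$-constraints, with free variables among $z_1,\dots,z_k$, such that $\theta_0\wedge\theta_1$ is not $\mathcal O$-satisfiable. Its *outcome* on a tuple is $b$ if $\theta_b$ holds. There may be no outcome.

Let $\mathcal Q$ be a finite set of tests of arity $k$. A $k\times n$ table of elements of a model is *readable* if each test has an outcome on each tuple formed by choosing one entry per row. Its *reading* is the string of these $|\mathcal Q|n^k$ outcomes. We say that $\mathcal Q$ *attains $g$* if, for some $\varepsilon>0$ and all large $n$, some model of $\mathcal O$ contains tables with at least $2^{\varepsilon g(n)}$ different readings.

**Lemma 12.** *Suppose that $\mathcal Q$ attains a regular function $g$. Let $M$ be a nondeterministic one-tape Turing machine and $c$ a constant. Words $w$ of large length $n$ can be mapped in logarithmic space to a plain family of instances, with $O(n)$ variables and between $n$ and $O(n\log n)$ bits, such that:*

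*(i) an unsafe trace of length $\ell$ yields an accepting computation of $M$ on $w$ of length at most $\ell$;*

*(ii) if $M$ accepts $w$ within $c\,g(n)$ cells, then the instance is unsafe.*

*Proof.* A *controller* is a nondeterministic machine with $n$ tape cells over a fixed alphabet, initially holding $w$, and with a fixed number of arrays of $n$ domain elements. It can put an arbitrary element into an entry, copy an entry, and require that a formula $\theta_b$ from $\mathcal Q$ holds of given entries.

We first implement controllers by SASs. Two variables $o_0,o_1$ hold distinct elements that represent the bits. The control state and each tape cell take $O(1)$ variables. The tape is a ring with marked ends, and a head move is a transition that rotates it.

Each array is also a ring of variables. Entry $i$ is reached by $i$ rotations, counted on the tape, and $n-i$ further rotations restore the array. Entries are passed through $O(1)$ scratch variables, and $\theta_b$ is checked on these by a guard. Thus a fixed number of transitions suffices. Each has a guard of constant size and updates that assign variables to variables.

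The formula $\iota$ gives all variables the same value. A start transition chooses $o_0\ne o_1$ and loads $w$ and the initial control state. All other guards contain $o_0\ne o_1$. The formula $\nu$ says that $o_0\ne o_1$ and that the control state is accepting. After its last start transition, an unsafe trace is therefore an accepting run of the controller. Each transition lists $O(n)$ updates, which gives the size bound, and the instance can be printed in logarithmic space.

We now describe a controller that simulates $M$. Put $r=k+1$, so that readings have length $L\le n^r$ for large $n$. The controller first guesses $m$ with $1\le m\le n^r$.

A *block* consists of two tables, held in arrays, and two seeds $s,s'\in\{0,1\}^n$, held on tracks of the tape. To *fill* a block, the controller guesses its contents and verifies that both tables are readable. If their readings are $u,u'$, the *value* of the block is $E(u,s)\oplus E(u',s')$.

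The controller obtains a bit of $u$ or $u'$ by guessing the outcome $b$ and checking $\theta_b$. Exactly one guess succeeds, and it is the same at every access, because the model does not change. By Lemma 11, the controller can compute any bit of the value with $O(\log n)$ workspace.

A *bank* consists of $K$ blocks, for a constant $K$ chosen below. Its $Km$ bits encode a configuration of $M$, with a fixed number of bits per cell. The controller has two banks. It fills the first and checks that it encodes the initial configuration on $w$. It then repeatedly fills the second, checks that it encodes a successor of the first, and copies it to the first. It accepts on reaching an accepting configuration. The checks need only pointers of $O(\log n)$ bits. This proves (i), in every model of $\mathcal O$.

For (ii), take a model whose set $U$ of readings has size at least $2^{\varepsilon g(n)}$, and let $m=\lceil4^{-r}\log|U|\rceil-1$. Then $m\le n^r$ and $m=\Omega(g(n))$. By Lemma 11, a block can take every value in this model. For a suitable constant $K$, a bank can therefore hold every configuration with $\max(n,c\,g(n))$ cells, and the controller can follow the accepting computation. ∎

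**Lemma 13.** *Let $g$ be regular and within a constant factor of a space-constructible function. If $T$ is a presentation of $\mathcal O$ with $\log t_T(n)=O(g(n))$, and some finite set of tests attains $g$, then $\mathcal O$ has rate $g$.*

*Proof.* Conditions 1 and 3 follow from Lemma 10 and closure under complement.

For Condition 2, Lemma 12 reduces every language in $\mathrm{NSpace}(g)$ to unsafety. Applied to the complement of the language, it gives a reduction to safety as well. Words of length $n$ yield instances with $n\le N=O(n\log n)$, so $G(N)=O(g(n))$.

Suppose that either problem is in $\mathrm{NSpace}(s)$ with $s=o(G)$. Put $\eta(n)=\sup_{N\ge n}s(N)/G(N)$, which tends to $0$. Composing with the reductions gives
$$\mathrm{NSpace}(g)\subseteq\mathrm{NSpace}(\eta g+\log n),$$
contrary to the hierarchy theorem.

For Condition 4, let $M$ read its input as a binary number $e$, count to $2^e$, and accept. Apply Lemma 12 to the $n'$-bit notation of $e=\lfloor g(n')\rfloor$, on which $M$ uses $O(g(n'))$ cells. The instance is unsafe, and its unsafe traces have length at least $2^e$. Choose $n'=\Theta(n)$ so that there are at most $n$ artifact variables, and add idle ones to reach $n$. By regularity, $e=\Omega(g(n))$. ∎

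**Proof of Theorem 5.** By Proposition 1, $h_{\mathcal O}$ is regular and $\log t_T=\Theta(h_{\mathcal O})$. By Lemma 9, $\lceil\log t_T(n)\rceil$ is space-constructible.

Let $k\ge2$ bound the arities, and take the tests $(\neg\alpha,\alpha)$ for all $\Sigma$-atoms $\alpha$ over $z_1,\dots,z_k$. Every table is readable. If all rows of a table equal $\underline d$, then its reading determines the type of $\underline d$. These tests therefore attain $h_{\mathcal O}$, and Lemma 13 applies. ∎

**Proof of Theorem 8.** The presentation of Proposition 3 satisfies $\log t_T(n)=O(n^k)$. By Lemma 13, it suffices to find a test that attains $n^k$.

For each $u\colon\{1,\dots,n\}^k\to\{0,1\}$, we construct a structure $J_u\models\mathcal T$ containing a table with reading $u$. Since obstructions are connected, the disjoint union of all the $J_u$ and one model of $\mathcal O$ is then the required model.

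*Case $k=2$.* Let $P(d,e)$ hold in a model $\mathcal I$, and use the test $(\neg P(z_1,z_2),P(z_1,z_2))$. The structure $J_u$ consists of copies $d_1,\dots,d_n$ of $d$ and $e_1,\dots,e_n$ of $e$, with their concept atoms and loops. Link $d_i$ to $e_j$ as $d$ is linked to $e$ if $u(i,j)=1$, and add no other links. Then $J_u$ maps locally to $\mathcal I$, so $J_u\models\mathcal T$. The table with rows $(d_i)_i$ and $(e_j)_j$ has reading $u$.

*Case $k=\sigma(\mathcal O)>2$.* Take a piece $C$ of an obstruction $F$ with $\partial C=\{s_1,\dots,s_k\}$, and let $C'$ be as in the definition of a piece. Let $F_1$ be the substructure on $C\cup\partial C$, and let $F_0=F-C$. Let $\theta_b$ say that the assignment $s_j\mapsto z_j$ extends to a local map on $F_b$. This is an existentially quantified constraint. Every edge of $F$ lies in $F_0$ or in $F_1$, so $\theta_0\wedge\theta_1$ would give a local map on $F$. Hence $(\theta_0,\theta_1)$ is a test.

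To build $J_u$, start from elements $(j,i)$ with $j\le k$ and $i\le n$, which form the table. For each $\underline i=(i_1,\dots,i_k)$, add a copy of $F_{u(\underline i)}$ in which $s_j$ is identified with $(j,i_j)$ and all other elements are fresh. Then $\theta_{u(\underline i)}$ holds of the corresponding tuple, and the projection $\pi\colon J_u\to F$ is local.

Suppose that an obstruction has a local map $\rho$ into $J_u$. Composing with $\pi$ shows that this obstruction is $F$ and that $\pi\rho$ is bijective. After composing $\rho$ with a power of $\pi\rho$, we may assume that $\pi\rho$ is the identity.

The sets $C$ and $C'$ are connected and are mapped to fresh elements. So $\rho(C)$ lies in the copy for one tuple $\underline i$, with $u(\underline i)=1$, and $\rho(C')$ lies in the copy for one tuple $\underline i'$, with $u(\underline i')=0$. Each $s_j$ has neighbours in both $C$ and $C'$, so
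$$(j,i_j)=\rho(s_j)=(j,i'_j).$$
Thus $\underline i=\underline i'$, a contradiction. Hence $J_u\models\mathcal T$, and its table has reading $u$. ∎
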